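# A Short Proof of a Corrected Convergence Theorem for a Hybrid Learning Algorithm in Two-Stage Stochastic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

S. Zhou, Zhang, Shi, Xu and Wang state that their projected stochastic hybrid learning algorithm (ProSHLA) converges almost surely to an optimal solution of a two-stage stochastic program. Their proof uses two inequalities that do not follow from their assumptions. This note gives a short proof of the theorem with those inequalities as hypotheses. The setting is a convex problem on a compact set, with bounded subgradients and Robbins–Monro step sizes. One-dimensional examples show that neither inequality can be dropped, so the theorem is false as printed. If the algorithm is modified to check both inequalities, the whole sequence converges almost surely without these added hypotheses.

Keywords: stochastic programming, piecewise linear approximation, stochastic subgradient method, almost sure convergence.

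## 1. Introduction

A carrier that positions empty containers before orders arrive must weigh today's cost against the expected cost of serving tomorrow's demand. That expectation is seldom available in closed form, but each sampled second-stage problem supplies a subgradient. Hybrid learning algorithms use these subgradients to tilt a tractable approximation of the expected cost, and then minimize the approximation.

### *1.1. Motivation*

ProSHLA (S. Zhou et al., 2020) works with piecewise linear approximations, which keep the subproblems linear. When the new minimizer has the same slope as the old point, it switches to projected subgradient steps. Theorem 1 of that paper asserts almost sure convergence to an optimal solution.

The published argument has two propositions, three lemmas and a case analysis over families of subsequences. One case assumes a uniform bound on the number of consecutive projection steps, and the other quotes the convergence of the projected subgradient method.

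One observation replaces the case analysis: *away from the optimal set, the moves made by minimizing the approximation have finite total length.* There the algorithm is the projected subgradient method with a summable error.

The observation needs two inequalities on which the published proof also relies. Without them the theorem is false. I therefore prove a corrected statement and disprove the printed one.

### *1.2. Related literature*

The problem is

$$\min_{x\in X}\ \bar Q(x),\qquad \bar Q(x)=E_\omega[Q(x,\omega)],\tag{1}$$

where $X$ incorporates the first-stage constraints and $Q$ includes the first-stage cost:

$$Q(x,\omega)=c_0^Tx+\min\{c_1^Ty:\ W(\omega)y=h(\omega)-T(\omega)x,\ y\ge0\}.$$

Write $X^*$ for the set of optimal solutions. The relevant work falls into three groups.

The first group corrects an auxiliary function by linear terms (Culioli and Cohen, 1990; Cheung and Powell, 2000). The closest antecedent of ProSHLA is Cheung and Powell's SHAPE, which uses strongly convex approximations. The gap $T^k$ and the estimates in Lemma 1 below come from their analysis, as adapted by S. Zhou et al. (2020). I reprove the estimates in full.

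The second group concerns dual averaging (Nesterov, 2009). There $T^k$ is known as the Fenchel coupling, and Z. Zhou et al. (2020) use it to prove almost sure convergence with a strongly convex regularizer. Zhao (2025) relaxes strong convexity for deterministic composite problems, but still requires it on compact convex subsets of the domain. These results do not cover piecewise linear approximations interleaved with projection steps.

The third group analyzes stochastic subgradient methods through almost decreasing sequences (Robbins and Siegmund, 1971; Ermoliev, 1988; Combettes and Pesquet, 2015). I borrow this technique, including its tolerance of summable errors. The idea of combining short steps with summable weighted optimality gaps appears in Alber et al. (1998). I know of no other proof or correction of the ProSHLA theorem.

### *1.3. Contributions*

The results assume convexity, compactness, bounded subgradients and Robbins–Monro step sizes.

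1. ProSHLA converges to a single optimal point on almost every run that eventually satisfies the two inequalities. The proof allows arbitrarily long stretches of projection steps. The only convergence theorem it quotes is the one for $L^2$-bounded martingales.
2. A version of ProSHLA that checks the two inequalities converges almost surely for every convex initial approximation.
3. The printed theorem is false, and it remains false if only one of the inequalities is added.

Section 2 describes the algorithm and proves the corrected theorem. Section 3 treats the checked version, Section 4 gives the counterexamples, and Section 5 concludes.

## 2. Description and convergence analysis of ProSHLA

### *2.1. Description of ProSHLA*

The notation at iteration $k$ is as follows.

| Symbol | Meaning |
|---|---|
| $a_k$ | step size, possibly random |
| $\hat Q^k(x)=\hat Q^0(x)+(\bar g^k)^Tx$ | current approximation |
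| $s^k\in\partial\hat Q^0(x^k)$ | slope selected when $x^k$ is proposed |
| $\hat q^k=s^k+\bar g^k$ | corresponding subgradient of $\hat Q^k$ at $x^k$ |
| $g^k\in\partial Q(x^k,\omega^{k+1})$ | sampled subgradient |
| $\mathcal H_k$ | history before $\omega^{k+1}$ is drawn |
| $P_X$ | Euclidean projection onto $X$ |

The sample $\omega^{k+1}$ has the law of $\omega$ and is independent of $\mathcal H_k$. Iterations are grouped into *passes*, and I call the first iteration of a pass its *opening*. In a pass with opening $j$, a proposed point $x^{k+1}$ satisfies the *exit test* if

$$s^{k+1}\ne s^j\quad\text{or}\quad x^{k+1}=x^j.\tag{2}$$

---

**ProSHLA**

**Step 1.** Set $k=0$ and $\bar g^0=0$. Choose $x^0\in\arg\min_X\hat Q^0$.

**Step 2.** Open a pass at $k$. Draw $g^k$, set
$$\bar g^{k+1}=\bar g^k+a_k(g^k-\hat q^k),$$
and propose $x^{k+1}\in\arg\min_X\hat Q^{k+1}$. If the exit test holds, increase $k$ by one and repeat Step 2. Otherwise discard the proposal.

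**Step 3.** Set $x^{k+1}=P_X(x^k-a_kg^k)$. If the exit test holds, increase $k$ by one and go to Step 2. Otherwise increase $k$ by one, draw $g^k$, set $\bar g^{k+1}=\bar g^k$, and repeat Step 3.

---

This is Figure 1 of S. Zhou et al. (2020) with the stopping rule disabled. The counter advances during projection steps, as their text specifies. Their test compares two slopes of the same approximation, so the linear term cancels and leaves (2).

### *2.2. Convergence analysis of ProSHLA*

The assumptions keep their original numbers.

(A.1) $X\subset\mathbb R^n$ is nonempty, compact and convex.

(A.2) $\bar Q$ is a finite, continuous, convex function on $X$.

(A.3) $\|g^k\|\le C_1$ and $\|s^k\|,\|\hat q^k\|\le C_2$.

(A.4) $\hat Q^0:\mathbb R^n\to\mathbb R$ is convex. It may be piecewise linear, but need not be.

(A.5) $a_k\in(0,1)$ is $\mathcal H_k$-measurable, $\sum_kE[a_k^2]<\infty$, and $\sum_ka_k=\infty$ almost surely.

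(A.6) For some $\delta,b>0$, subgradients $s,s'$ of $\hat Q^0$ at points $x,x'\in X$ satisfy $\|s-s'\|\ge b\|x-x'\|$ whenever $\|x-x'\|>\delta$.

The printed (A.5) reads "$\le\infty$" and omits the divergence condition, but the published proof uses the form above. Assumption (A.6) will matter only in Section 4.

The two additional inequalities concern openings $j$ and $k$.

(B.1) $(\hat q^k)^T(x-x^k)\ge0$ for all $x\in X$.

(B.2) If $s^j\ne s^k$, then $(s^j-s^k)^T(x^j-x^k)\ge b\|x^j-x^k\|^2$.

Condition (B.1) is inequality (10) of S. Zhou et al. (2020). Condition (B.2) is the inference from unequal slopes that they make after their inequality (15), applied here to openings. Call a run *regular* if, for some $b>0$ and $N$, both conditions hold for all openings $j,k\ge N$. The constants may depend on the run.

**Theorem 1.** *Assume (A.1)–(A.5). On almost every regular run of ProSHLA, $x^k$ converges to a point of $X^*$. This remains true if further requirements, depending only on the history, are added to the exit test.*

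#### *2.2.1. Properties of approximations*

Put $\xi^k=g^k-E[g^k\mid\mathcal H_k]$. Taking conditional expectations in the subgradient inequality gives, almost surely,

$$(g^k)^T(u-x^k)\le\bar Q(u)-\bar Q(x^k)+(\xi^k)^T(u-x^k)\qquad\text{for all }u\in X.\tag{3}$$

Two standard facts will be used.

**(M)** *If the vectors $v^k$ are $\mathcal H_k$-measurable and uniformly bounded, then $\sum_ka_k(\xi^k)^Tv^k$ converges almost surely.*

By (A.3) and (A.5), the partial sums form a martingale bounded in $L^2$. Every such martingale converges almost surely (Williams, 1991, Section 12.1).

**(S)** *Suppose that $V_k,\beta_k\ge0$, that $V_{k+1}\le V_k-\beta_k+\eta_k$, and that $\sum_k\eta_k$ converges. Then $V_k$ converges and $\sum_k\beta_k<\infty$.*

This holds because $V_k+\sum_{i<k}(\beta_i-\eta_i)$ is nonincreasing and bounded below.

For $u\in X$, define $T^k(u)=\hat Q^k(u)-\hat Q^k(x^k)$. It is nonnegative whenever (B.1) holds at $k$.

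**Lemma 1.** *Let $k<l$ be consecutive openings satisfying (B.1) and (B.2). Then, for every $u\in X$,*

$$\|x^l-x^k\|\le a_kC_1/b,\tag{4}$$

$$T^l(u)\le T^k(u)+a_k(g^k)^T(u-x^k)+a_k^2C_1^2/b.\tag{5}$$

*Proof.* Write $d=x^l-x^k$, and abbreviate $a_k,g^k,\hat q^k$ to $a,g,q$. The approximation is updated once per pass, so $\bar g^l=\bar g^k+a(g-q)$. By (B.1), $q^Td\ge0\ge(\hat q^l)^Td$. If $d\ne0$, the exit test gives $s^l\ne s^k$, and (B.2) yields

$$b\|d\|^2\le(s^l-s^k)^Td=(\hat q^l)^Td-(1-a)q^Td-ag^Td\le aC_1\|d\|.$$

This proves (4). Convexity gives $\hat Q^k(x^k)-\hat Q^k(x^l)\le-q^Td$, so

$$\begin{aligned}T^l(u)-T^k(u)&=\hat Q^k(x^k)-\hat Q^k(x^l)+a(g-q)^T(u-x^l)\\&\le-(1-a)q^Td-aq^T(u-x^k)+ag^T(u-x^k)-ag^Td.\end{aligned}$$

The first two terms are nonpositive by (B.1), and the last is at most $a^2C_1^2/b$ by (4). □

#### *2.2.2. Proof of Theorem 1*

Let $\Delta_k=\bar Q(x^k)-\min_X\bar Q$. Let $I_k$ be the indicator that $k$ is an opening, which is $\mathcal H_k$-measurable. For $\varepsilon\in\{1,\frac12,\frac13,\dots\}$, let $p^k$ be the projection of $x^k$ onto the compact convex set

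$$X_\varepsilon=\{x\in X:\bar Q(x)\le\min\nolimits_X\bar Q+\varepsilon\},$$

and put $r_k=\|x^k-p^k\|$.

Apply (M) with $v^k=p^k-x^k$, with $v^k=u-x^k$, and with $v^k=I_k(u-x^k)$. One null set serves for all $\varepsilon$ and $u$, because there are countably many $\varepsilon$ and the last two series are affine in $u$. Fix a regular run on which these series converge, (3) holds, and $\sum a_k^2<\infty=\sum a_k$. Consider only indices $k\ge N$.

*Part 1: The weighted gaps at openings are summable.* The claim is that

$$\sum_kI_ka_k\Delta_k<\infty.\tag{6}$$

This is trivial if there are finitely many openings. Otherwise take $u\in X^*$. For consecutive openings $k<l$, (3) and (5) give

$$T^l(u)\le T^k(u)-a_k\Delta_k+a_k(\xi^k)^T(u-x^k)+a_k^2C_1^2/b.$$

Fact (S) proves (6), and shows that $T^k(u)$ converges along the openings.

*Part 2: Every cluster point is optimal.* Let $z^k=P_X(x^k-a_kg^k)$. Since $P_X$ is nonexpansive, (3) gives, for every $u\in X$,

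$$\|z^k-u\|^2\le\|x^k-u\|^2-2a_k\big(\bar Q(x^k)-\bar Q(u)\big)+2a_k(\xi^k)^T(u-x^k)+C_1^2a_k^2.\tag{7}$$

We have $x^{k+1}=z^k$ unless both $k$ and $k+1$ are openings. Hence (4) gives $\|x^{k+1}-z^k\|\le LI_ka_k$, where $L=C_1+C_1/b$. It follows that

$$r_{k+1}\le\|z^k-p^k\|+LI_ka_k.$$

Square this inequality. Bound $\|z^k-p^k\|^2$ by (7), and use $\|z^k-p^k\|\le r_k+La_k$ in the cross term. Since $\bar Q(x^k)-\bar Q(p^k)\ge(\Delta_k-\varepsilon)_+$, the result is

$$r_{k+1}^2\le r_k^2-2a_k(\Delta_k-\varepsilon)_++\Big[2a_k(\xi^k)^T(p^k-x^k)+4L^2a_k^2+2LI_ka_kr_k\Big].$$

Now $r_k=0$ unless $\Delta_k>\varepsilon$, so $r_k\le\operatorname{diam}(X)\,\Delta_k/\varepsilon$. By (6), the bracketed terms therefore form a convergent series.

By (S), $r_k$ converges and $\sum a_k(\Delta_k-\varepsilon)_+<\infty$. Because $\sum a_k=\infty$, some cluster point of $x^k$ lies in $X_\varepsilon$, so $r_k\to0$. As $\varepsilon$ is arbitrary, every cluster point lies in $X^*$.

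If the optimal solution is unique, the proof is complete, and (B.2) was needed only for consecutive openings.

*Part 3: There is only one cluster point.* Suppose first that there are infinitely many openings, and that their iterates have two cluster points $u\ne v$. Both are optimal. By Part 1, $T^k(u)-T^k(v)$ converges along the openings, and hence so does $(\bar g^k)^T(u-v)$.

Choose sequences of openings $i,j\to\infty$ with $x^i\to u$ and $x^j\to v$. Move $i$ to the last of the successive openings at the point $x^i$. The next opening $i'$ then has $s^{i'}\ne s^i$ by (2), and $x^{i'}\to u$ by (4). Replacing $i$ by $i'$ where necessary, we may assume $s^i\ne s^j$. Then (B.2), (B.1) and the bound $\|\bar g^k\|\le2C_2$ give

$$b\|x^i-x^j\|^2\le(s^i-s^j)^T(x^i-x^j)\le(\bar g^j-\bar g^i)^T(x^i-x^j)\to0.$$

This contradicts $u\ne v$, so the iterates at openings converge.

Finally, for $u\in X^*$ and $j\le k$ in the same pass, summing (7) gives

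$$\|x^k-u\|^2\le\|x^j-u\|^2+o(1)\qquad\text{as }j\to\infty,\text{ uniformly in }k.$$

With infinitely many passes, let $u$ be the limit just found and let $j$ open the pass containing $k$. With finitely many, let $u$ be any cluster point and let $x^j\to u$ along a subsequence. Either way, $x^k\to u$. ■

## 3. ProSHLA with a checked exit test

Regularity is automatic in the setting of SHAPE. If $\hat Q^0$ is strongly convex, then (B.2) holds for all pairs of points, and every proposal in Step 2 is accepted. The optimality condition for that proposal supplies a slope satisfying (B.1). With this choice of slope, Theorem 1 applies to the unmodified algorithm.

For other approximations, regularity can be enforced, because both inequalities involve only quantities known when the exit test is made. Fix $b>0$ and $N\ge1$. In *checked ProSHLA*, an iteration $k\ge N$ becomes an opening only if it passes the exit test, satisfies (B.1), and satisfies (B.2) with every earlier opening $j\ge N$. Falling back on a reliable step when a check fails is a familiar safeguard; see, for example, Heaton et al. (2023).

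**Theorem 2.** *Under (A.1)–(A.5), the iterates of checked ProSHLA converge almost surely to a point of $X^*$.*

*Proof.* Every run is regular by construction, so Theorem 1 applies. ■

For polyhedral $X$, checking (B.1) takes one linear program. If the optimal solution is unique, it suffices to check (B.2) against the preceding opening. The checks do not alter a run that already satisfies the two inequalities with the chosen $b$ and $N$.

The checked algorithm may eventually take only projection steps. With piecewise linear approximations this can be unavoidable. If the proposals in Step 2 come from a finite set of nonoptimal vertices, a run that converges to an optimum can accept only finitely many of them.

## 4. Counterexamples to the printed theorem

**Theorem 3.** *Assumptions (A.1)–(A.6), with $\hat Q^0$ piecewise linear, do not imply that ProSHLA converges to an optimal solution. This remains so if either one of (B.1) and (B.2) is also assumed.*

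Examples 1 and 2 prove the theorem. Neither reaches Step 3, so they do not depend on how projection steps are indexed. Example 3 rules out another reading of the exit test.

All three use $a_k=1/(k+2)$ and the linear recourse function

$$Q(x,\omega)=\min\{\rho y_1+y_2:\ y_1-y_2=x-\omega,\ y\ge0\}=\max\{\rho(x-\omega),\ \omega-x\}.$$

The approximations have the form $\hat Q^k(x)=\phi(x)+t_kx$ with $\phi$ convex. The numbers $t_k$ stay bounded in each example, so (A.1)–(A.5) hold.

### *4.1. Neither inequality can be dropped*

Take $\rho=1$, $X=[0,3]$ and $\phi(x)=|x-1|+|x-2|$. Any two points of $X$ more than 1 apart have a breakpoint strictly between them, so their slopes differ by at least 2. Thus (A.6) holds with $\delta=1$ and $b=2/3$. The unique minimizer of $\phi(x)+tx$ is $1$ for $0<t<2$, and $2$ for $-2<t<0$.

**Example 1 ((B.2) holds).** Let $\omega=0$, so that $\bar Q(x)=x$ on $X$. Take $t_0=1$ and select right derivatives as slopes. Then $x^0=1$ and $\hat q^0=1=g^0$, so the approximation does not change. The proposal is again $1$, which passes (2). Hence $x^k=1$ for all $k$, whereas $X^*=\{0\}$. Condition (B.2) holds because all the slopes are equal.

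**Example 2 ((B.1) holds).** Let $\omega$ be uniform on $(1,2)$. The unique optimum is $3/2$, with value $1/4$. Take $t_0=1/\sqrt2$, and at each minimizer select the slope for which $\hat q^k=0$. Then (B.1) holds.

Suppose that $t_k$ is irrational, $|t_k|<1$, and $k$ is an opening at the minimizer of $\hat Q^k$. If $t_k>0$, then $x^k=1$ and $g^k=-1$. If $t_k<0$, then $x^k=2$ and $g^k=1$. Therefore

$$t_{k+1}=t_k-a_k\operatorname{sign}(t_k),$$

which is again irrational and less than 1 in absolute value. The slope $s^k=t_0-t_k$ changes, so the new minimizer passes (2). By induction, $x^k\in\{1,2\}$ and $\bar Q(x^k)=1/2$ for every $k$, on every run. ■

Differentiability of the approximation does not help. In Example 2, replace $\phi$ by $\operatorname{dist}(x,[1,2])^2$, which satisfies (A.6) with $\delta=2$ and $b=1$. The recursion for $t_k$ is unchanged. The iterate is $1-t_k/2$ when $t_k>0$ and $2-t_k/2$ when $t_k<0$, so it never enters $[1,2]$.

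### *4.2. A set-valued exit test does not restore convergence*

One could read "different slopes" in (2) as "disjoint subdifferentials". Convergence fails under this reading too.

**Example 3.** Take $X=[-1,1]$, $\rho=5$, $\omega=0$, $\phi(x)=|x|$ and $t_0=2$. A translation makes $X$ nonnegative if desired. Here $X^*=\{0\}$ and $x^0=-1$. Use $g^k=5$ for $x^k>0$ and $g^k=-1$ for $x^k\le0$, and choose minimizers from $\{-1,0,1\}$.

A pass now ends only when the new point equals its opening point or has the opposite sign. Thus no pass opens at $0$. The update is $t_{k+1}=(1-a_k)t_k+4a_k$ at a positive opening and $t_{k+1}=(1-a_k)t_k$ at a negative one. In particular, $t_k\in[0,4]$.

Suppose that $x^k\to0$. An accepted minimizer equals $\pm1$, so only finitely many are accepted. For large $k$, the step is therefore $+a_k$ from $x^k\le0$ and $-5a_k$ from $x^k>0$. The steps have infinite total length and the iterates are bounded, so the steps in each direction have infinite total length.

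If $x^{k-1}\le0<x^k$, then $x^k\le a_{k-1}<5a_k$, so $x^{k+1}<0$. Eventually, then, the openings are exactly the positive iterates and their immediate successors. Each such pair $k,k+1$ gives

$$t_{k+2}-2=(1-2a_{k+1})(t_k-2).$$

The sum of $a_{k+1}$ over these pairs diverges, so $t_k\to2$. At every late positive opening, the proposed minimizer is then $-1$, and it is accepted. This contradicts $x^k\to0$.

## 5. Conclusion

Under (A.1)–(A.5), ProSHLA converges almost surely to an optimal solution when its openings eventually satisfy (B.1) and (B.2). The proof shows that the minimization steps are a summable error outside each set $X_\varepsilon$, after which the usual projection estimate handles all passes at once. The two inequalities can be enforced in the exit test, and the printed theorem fails if either is omitted. Whether the separate claim of S. Zhou et al. (2020) on network recourse can be recovered is not settled here; its published proof rests on the printed theorem.
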